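# Exact semidefinite formulations of the frequency constraint on fine uniform elastic meshes need blocks of the order of the bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on the fundamental frequency of an elastic structure is a banded linear matrix inequality in the design variables. We ask how much further this structure can be improved by reformulation. We consider a square or a cube, clamped on one side and divided into $n$ identical elements whose only zero-energy modes are rigid motions. Each element has a nonnegative thickness, and there is no nonstructural mass. For every positive frequency bound and every sufficiently fine mesh, any exact description of the feasible designs by linear matrix inequalities needs a block of order at least $cn^{1/2}$ in the plane and $cn^{2/3}$ in space, however many auxiliary variables are used. Both bounds match the bandwidth up to a constant. In particular, no such reformulation improves the order of the Cholesky cost given by nested dissection. We also construct positive designs whose fundamental frequency has nondegenerate multiplicity of order $\sqrt n$, the largest possible order. The constructions use thickness ratios that are not uniformly bounded.

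## 1 Introduction

The object of this paper is the feasible set of the frequency constraint,

$$\Omega=\{h\in\mathbb R^n:\ h\ge0,\ A(h)\succeq0\},\qquad A(h)=K(h)-\lambda M(h).\tag{1}$$

Here $h$ contains the element thicknesses, the stiffness and mass matrices $K(h)$ and $M(h)$ are linear in $h$, and $\lambda>0$ bounds the squared fundamental frequency from below [2, 3]. The mesh has $n=m^D$ square or cubic cells, with $D\in\{2,3\}$.

Roche, Herskovits, Bazán and Zúñiga [1] designed FDIPA_GSDP to preserve the structure of such constraints. Their operation count is governed by the bandwidth $b$ of $A$, which is of order $m^{D-1}$ here. One could hope to do better by introducing auxiliary variables and replacing (1) with a much narrower inequality, or with many small ones.

This works for closely related constraints. Compliance bounds are second-order cone representable [4]. For a scalar membrane on the same square mesh, $A(h)$ has nonpositive off-diagonal entries, so (1) can be written with blocks of order two [5].

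We show that it does not work in elasticity. Let $\operatorname{sxdeg}\Omega$ be the smallest block order with which $\Omega$ can be described exactly. For all $\lambda$ below a threshold independent of $m$, in units where the cells have side one, Theorem 1 gives

$$c\,m^{D-1}\le\operatorname{sxdeg}\Omega\le b+1\le D(m+3)^{D-1}.\tag{2}$$

For the same $\lambda$ and large $m$, Theorem 2 gives a positive design whose fundamental frequency has nondegenerate multiplicity at least $c\sqrt n$.

The upper bound in (2) is chordal decomposition [6, 7]. The closest lower bounds are those of Fawzi [8] and Averkov [9], for the full semidefinite cone and for cones of polynomials. We use Averkov's theorem, but it does not apply directly to (1), where a single parameter scales a whole element matrix. The classical bounds for elimination on meshes [10, 11] concern reorderings of a given matrix. We know of no earlier lower bound for reformulations of (1) that grows with the mesh.

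Two further ideas are borrowed. The synthesis of a prescribed response by bars and springs comes from Camar-Eddine and Seppecher [12] and, for plane networks, from Guevara Vasquez, Milton and Onofrei [13]. We need a version that is made of mesh cells, carries its own mass and is exact at positive frequency. Obtaining stable multiple eigenvalues by penalization and transversality is the method of Colin de Verdière [14]. For multiple eigenvalues in structural design, see [15].

Section 2 collects definitions and auxiliary results. Section 3 constructs a tile that lets vibration modes cross, and Section 4 assembles copies of it to prove (2). Section 5 treats positive thicknesses. Section 6 returns to the factorization cost and to the models of [1].

## 2 Basic concepts

### 2.1 Notation

The mesh consists of the unit cells of $[0,m]^D$. Each node $p$ has a displacement $u_p\in\mathbb R^D$, and the nodes with first coordinate zero are clamped. We identify symmetric matrices with quadratic forms and write $\mathbf 1=(1,\dots,1)$.

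Each cell $e$ carries translates $K_e,M_e$ of two fixed forms $K_0,M_0$ in the displacements of its vertices. Thus

$$A(h)=\sum_e h_eA_e,\qquad A_e=K_e-\lambda M_e .$$

A *rigid motion* is a field $u_p=a+\Theta p$ with $\Theta$ skew-symmetric. The *elongation* between $p$ and $p'$ is $(p-p')\cdot(u_p-u_{p'})/|p-p'|$.

**Assumption 1** $K_0\succeq0$, its kernel consists exactly of the rigid motions, and $M_0\succ0$.

This is assumed throughout. It holds for fully integrated bilinear plane-stress elements and trilinear bricks, with consistent or lumped mass. For cells of physical side $1/m$, a bound $\lambda^-$ becomes $\lambda=\lambda^-/m^2$. A condition $0<\lambda<\lambda_0$ therefore covers every fixed positive bound on all sufficiently fine meshes.

### 2.2 Definitions

**Definition 1** A *representation* of a set $C$ is an identity
$$C=\{x:\ F(x,z)\succeq0\text{ for some }z\},$$
with $F$ affine and symmetric matrix valued. The *semidefinite extension degree* $\operatorname{sxdeg}C$ is the least $d\ge1$ for which $F$ can be chosen block diagonal with blocks of order at most $d$ [9].

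Linear images, linear preimages and intersections with polyhedra do not increase this number.

**Definition 2** A *body* is a finite set of cells connected through common facets.

Now fix a set $E$ of cells. Let $V_E$ be the displacement space of its unclamped nodes.

**Definition 3** A form on a subspace $W\subseteq V_E$ is *available* if it equals $A(h)|_W$ for some $h\ge0$ supported in $E$. The *reachable* subspaces are defined recursively. The space $V_E$ is reachable, and so is the kernel of an available positive semidefinite form on a reachable subspace.

Available forms constitute a convex cone, and they remain available after restriction.

**Definition 4** $E$ *realizes* a graph $G$ if some reachable subspace has linear coordinates $z_v$, indexed by the vertices, such that $\pm z_v^2$ is available for every vertex and $\pm z_uz_v$ is available for every edge.

### 2.3 Some auxiliary results

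**Lemma 1** The closed conic hull of a nonempty representable set $C$, and its dual cone $C^*$, have semidefinite extension degree at most $\operatorname{sxdeg}C$.

*Proof* This is standard, see [16]. By restricting to the affine hull of the lifted set and removing the common kernel of each block, we can write $C=\{x_0+Bw:F_0+\mathcal Fw\succeq0\}$ with a strictly feasible inequality. By strong duality, $y\in C^*$ exactly when some block diagonal $Z\succeq0$ satisfies
$$\mathcal F^*Z=B^Ty,\qquad\langle Z,F_0\rangle\le\langle y,x_0\rangle.$$
This represents $C^*$ without larger blocks. The closed conic hull is $C^{**}$. ∎

A *Hankel form of order $k$* is a form $f\mapsto L(f^2)$ on the univariate polynomials of degree less than $k$, where $L$ is a linear functional.

**Lemma 2** The cone of positive semidefinite matrices of order $k$, and the cone of positive semidefinite Hankel forms of order $k$, have semidefinite extension degree $k$.

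*Proof* Averkov [9] proves this for the first cone and for the closed cone of univariate sums of squares of degree at most $2k-2$. The Hankel cone is dual to the latter, so Lemma 1 applies. ∎

**Lemma 3** Suppose that the nonzero off-diagonal positions of a representation of $C$ are edges of a chordal graph whose cliques have at most $d$ vertices. Then $\operatorname{sxdeg}C\le d$.

*Proof* A matrix with such a pattern is positive semidefinite exactly when it is a sum of positive semidefinite matrices supported on the cliques [6]. ∎

**Lemma 4** Let $W$ be reachable.

(i) If $h\ge0$ is supported in $E$, $A(h)|_W=0$ and $h_e>0$, then $\pm A_e|_W$ are available.

(ii) If a form $G$ on $V_E$ is positive definite on $W$, there is $h\ge0$ supported in $E$ with $A(h)|_W=0$ and $G+A(h)\succ0$ on $V_E$.

(iii) Let $\mathcal L$ be a linear space of available forms on $W$ that contains a positive definite form. Its cone $\mathcal L_+$ of positive semidefinite forms satisfies $\operatorname{sxdeg}\mathcal L_+\le\operatorname{sxdeg}\Omega$.

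*Proof* For (i), solve $A(h)|_W=0$ for $-A_e|_W$.

For (ii), recall Finsler's lemma: if $Q\succeq0$ and $G$ is positive definite on $\ker Q$, then $G+tQ\succ0$ for large $t$. Apply it backwards along the chain of subspaces leading to $W$. Every added form vanishes on $W$.

For (iii), the cone $\{A(h)|_W:h\in\Omega,\ \operatorname{supp}h\subseteq E\}\cap\mathcal L$ lies in $\mathcal L_+$. By (ii) it contains every positive definite member of $\mathcal L$. Its closure is therefore $\mathcal L_+$, and Lemma 1 applies. ∎

**Lemma 5** If $E$ realizes $G$, it realizes every minor of $G$.

*Proof* To contract $uv$, pass to the kernel of $(z_u-z_v)^2$. To delete $v$, use $z_v^2$. Deleting an edge requires nothing. ∎

**Lemma 6** The stiffness of a body with positive thicknesses vanishes exactly on rigid motions. It is positive definite when $D$ affinely independent nodes are held at zero. Its minimum for prescribed displacements at two nodes is a positive multiple of their squared elongation.

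*Proof* Rigid motions that agree at $D$ affinely independent points coincide. This applies to cells sharing a facet, and gives the first two statements. The minimum in the third is a positive semidefinite form. It vanishes exactly on the pairs of displacements that extend to a rigid motion, which are those with zero elongation. ∎

We also use the following consequence of the contraction principle.

**Lemma 7** Let $C^1$ maps $\Psi_\varepsilon$ converge to a linear isomorphism $\Psi$, together with their derivatives, uniformly near $s^\circ$. For small $\varepsilon$ there is a point $s_\varepsilon$, with $s_\varepsilon\to s^\circ$, at which $\Psi_\varepsilon$ equals $\Psi(s^\circ)$ and has invertible derivative.

## 3 A tile with a prescribed response

### 3.1 Basic ideas

We want many independent modes to traverse the mesh, with an adjustable coupling wherever two of them meet. In the plane they must cross each other, and they also separate the interior from the support. Our tile transmits one mode in each coordinate direction and, at the same time, passes the clamped condition to the next tile.

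A *port* is a set of $D$ affinely independent rational points in the relative interior of a face of $[0,1]^D$. Choose an input port in each face $x_i=0$, and one more input port, the *anchor*, in $x_1=0$. In that face, put the anchor in $x_2<1/2$ and the other port in $x_2>1/2$. The output ports are the translates of these ports to the opposite faces. The points of the ports are called *terminals*.

Let $a_i,a_i'\in\mathbb R^{D^2}$ be the displacements of the input and output ports in direction $i$. Let $g,g'$ be those of the anchor and its translate. In this section $g=0$, and
$$y=(a_1,\dots,a_D,a_1',\dots,a_D',g').$$
The required response is the positive definite form

$$R(y)=\sum_{i=1}^D\left(|a_i|^2+|a_i'-a_i|^2\right)+|g'|^2.\tag{3}$$

We obtain it first with an ideal linkage and then with cells.

### 3.2 The linkage

**Lemma 8** There is a connected graph $\Gamma$, embedded in $[0,1]^D$ with straight edges and rational vertices, with the following properties. It meets the boundary exactly at the terminals, which are vertices. Its edges are divided into *links* and *springs*. Every $y$ extends uniquely to the vertices with zero elongation of the links. If $\psi_j(y)$ are the resulting spring elongations, then the $\psi_j^2$ are a basis of the forms in $y$, and $R$ has positive coordinates in this basis.

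*Proof* At first we ignore intersections. Starting from the terminals, add *joints* in the open cube one at a time. Attach each to earlier points by $D$ links with linearly independent directions. Its displacement is then a uniquely determined linear function of $y$. Any interior point can be added as a *fixed* joint, with displacement zero, by linking it to the anchor.

Say that a functional $\varphi(y)$ is *read at* $(p,v)$ if $p$ is a joint or terminal, $v\ne0$, the line $p+\mathbb Rv$ meets the open cube, and $\varphi=v\cdot u_p$. Every functional is a sum of functionals read at terminals. We show that a sum can be read after adding joints.

Let $\varphi$ and $\tilde\varphi$ be read at $(p,v)$ and $(\tilde p,\tilde v)$. Choose distinct interior points $p_1\ne p$ and $p_2\neq\tilde p$ on the respective lines. Choose an interior point $p_3$ off both lines and off the line $p_1p_2$. Put $v_1=p_3-p_1$ and $v_2=p_3-p_2$.

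Attach $p_1$ to $p$ and to $D-1$ fixed joints, making one of the latter links parallel to $v_1-v$. This is possible because $v_1$ is not parallel to $v$. Then $v\cdot u_{p_1}=\varphi$ and $(v_1-v)\cdot u_{p_1}=0$, so $v_1\cdot u_{p_1}=\varphi$. In the same way obtain $v_2\cdot u_{p_2}=\tilde\varphi$. Attach $p_3$ to $p_1$, to $p_2$ and, if $D=3$, to a fixed joint. Then
$$(v_1+v_2)\cdot u_{p_3}=\varphi+\tilde\varphi .$$

Hence every functional can be read. If $\varphi$ is read at $(p,v)$, a spring from $p$ to a new fixed joint on $p+\mathbb Rv$ has elongation $\pm\varphi/|v|$.

The squares of the coordinates $y_\alpha$ and of the sums $y_\alpha+y_\beta$, $\alpha<\beta$, are a basis of forms with positive definite sum. After a linear change of variables this sum is $R$. Construct one spring for each of the resulting functionals.

Now move the joints slightly to rational points in general position. The elongations vary continuously, so their squares remain a basis in which $R$ has positive coordinates. The graph is connected, since every joint is connected to the anchor and every terminal is adjacent to a joint.

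Every edge has a movable end. Thus for $D=3$ edges now meet only at common ends. For $D=2$ they may also cross, two at a time. Insert a vertex at each crossing. When a spring is subdivided, keep one piece as the spring and make the others links. The displacement at a crossing is determined by its two axial components, and no relation between them is imposed. The spring elongations are therefore unchanged. ∎

### 3.3 The tile

We enlarge the unit cube by an integer factor $N$, so that the terminals become nodes.

**Proposition 1** There are arbitrarily large $N$ for which there exist a body $T\subseteq[0,N]^D$, containing the terminals, and a number $\lambda_1>0$ with the following properties.

(a) $T$ meets the boundary of $[0,N]^D$ only within the boxes $p+[0,2]^D$ at input terminals and $p-[0,2]^D$ at output terminals.

(b) Let $w$ be the displacements of the nonterminal nodes of $T$. For $0<\lambda<\lambda_1$ there is a design $h^T$, positive on $T$ and zero elsewhere, such that for $g=0$

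$$A(h^T)=R(y)+P(w-Hy),\tag{4}$$

where $P$ is a positive definite form and $H$ is linear. The forms $y\mapsto A_e(y,Hy)$, $e\in T$, span all forms in $y$.

*Proof* *Step 1. The cells.* Cut every edge of $\Gamma$ at its two trisection points, called *hinges*. The resulting pieces are the middle thirds of the edges and one star for each vertex.

Deform the pieces inside small disjoint balls, keeping hinges and terminals in place. Near a hinge, make the two pieces opposite rays with directions $\pm\mathbf 1$. At a terminal, cut the arms of the star at a small half-sphere inside the cube, connect their ends along it, and join them to the terminal by the inward ray with direction $\pm\mathbf1$. The pieces remain compact and connected. They meet each other only at hinges, and the boundary only at terminals.

Let $N$ be a large multiple of all denominators of hinges and terminals. After enlargement, replace each piece by the closed cells that meet it at a point other than a hinge or terminal. These cells form a body, because the piece without those endpoints is connected and the cells around any point are connected through facets.

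Near a hinge, the two bodies lie in opposite orthants and share only that node. Away from hinges and terminals, the distances between pieces, and from pieces to the boundary, grow with $N$. So for large $N$ distinct bodies share only hinges, and (a) holds.

Finally add the remaining $2^D-2$ cells around each hinge, called *fillers*. The union $T$ is a body because $\Gamma$ is connected.

*Step 2. The static response.* Give thickness $\varepsilon$ to the fillers, $s_j>0$ to the middle body of spring $j$, and $1/\varepsilon$ to all other cells, which we call *stiff*. By Lemma 6 the stiffness is positive definite in $w$. Let $R_{\varepsilon,\lambda}(s)$ be the form in $y$ obtained by eliminating $w$ from $A$. It is defined for small $\lambda$, and for $\lambda=0$ it is the minimum of the elastic energy over $w$.

Suppose that the stiff cells have zero energy. Each star then moves rigidly, and evaluating this motion at its vertex defines a displacement of $\Gamma$. The axial component of a rigid motion is constant along a line. Hence the elongation between the two hinges of an edge equals that of the edge. It is zero for links, and therefore equals $\psi_j(y)$ for spring $j$.

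Conversely, given $y$, let each star translate with its vertex in the motion of Lemma 8, and minimize the energy of each middle body. The stiff cells then have zero energy and the fillers contribute $O(\varepsilon)$. By Lemma 6,
$$R_{\varepsilon,0}(s)(y)\le\sum_j s_jc_j\psi_j(y)^2+O(\varepsilon),\qquad c_j>0.$$

At the minimizer, the energy of the stiff cells computed with unit thickness is thus $O(\varepsilon)$. The hinge elongation of spring $j$ minus $\psi_j(y)$ is a linear functional vanishing on the kernel of that energy. It is therefore $O(\sqrt\varepsilon)$. Lemma 6 now gives the matching lower bound, so

$$\lim_{\varepsilon\to0}R_{\varepsilon,0}(s)=\sum_j s_jc_j\psi_j^2.\tag{5}$$

*Step 3. Exact tuning.* For each $y$, the function $R_{\varepsilon,0}(s)(y)$ is smooth and concave in $s$, being a minimum of affine functions. Pointwise convergence of differentiable concave functions to a differentiable limit on an open convex set is locally uniform, and so is the convergence of their gradients [17, Theorems 10.8 and 25.7].

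The right side of (5) is a linear isomorphism that takes a positive vector to $R$. By Lemma 7 we can fix $\varepsilon>0$ and $s>0$ with $R_{\varepsilon,0}(s)=R$ and invertible derivative in $s$. The implicit function theorem gives $s(\lambda)>0$ with the same properties for all small $\lambda$. The block of $w$ remains positive definite, and completing the square gives (4).

The derivative with respect to $s_j$ is the sum of $A_e(y,Hy)$ over the middle body of spring $j$. Its invertibility proves the spanning statement. ∎

## 4 The lower bound

Fix a tile with $N$ large, assume $m\ge2N$, and put $k=\lfloor m/N\rfloor-1$. Place a copy $T+N\iota$ for each $\iota\in\{1,\dots,k\}^D$. By Proposition 1(a), adjacent copies share exactly the terminals on their common face, and other pairs are disjoint.

A *line* is a set of $k$ indices $\iota$ that differ in only one coordinate. Let $G_k$ be the graph whose vertices are the lines, two being adjacent when they meet.

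Before the first tile of each line there is an empty cube of side $N$. In it we place a *source*. This body consists of the cells $p-[0,1]^D$ at the terminals of the input port, joined by a slab one cell thick just behind them. For lines in direction 1 we build the same kind of body at the anchor and extend it by a column to the clamped face. We call it a *pier*.

Sources and piers are mutually disjoint and meet the tiles only at their ports. Sources contain no clamped nodes. Let $E$ be the union of the tiles, sources and piers.

**Proposition 2** There is $\lambda_0>0$, independent of $m$, such that $E$ realizes $G_k$ whenever $0<\lambda<\lambda_0$.

*Proof* By Lemma 6, choose $\lambda_0\le\lambda_1$ so small that the following forms, with unit thickness, are positive definite for $\lambda<\lambda_0$: that of a pier, that of a source with its port held, and that of a cell with one facet held. Only finitely many shapes are involved.

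Eliminating the other nodes of a source leaves a form $S(a)$ on its port. This form is negative on translations, since $\lambda>0$. Hence there is $t>0$ for which

$$|a|^2+tS(a)\quad\text{is positive semidefinite and singular.}\tag{6}$$

First pass to the kernel of the forms of the piers. This clamps their nodes, including the anchors of the tiles with $\iota_1=1$. Then treat the tiles in lexicographic order, each together with its adjacent sources. We maintain a reachable subspace with three properties.

1. Untreated nodes are unrestricted. Treated nodes are parametrized by one coordinate $z_\ell$ for each line $\ell$ through a treated tile.
2. On each treated tile, $g'=0$ and $a_i'=a_i=z_\ell\bar a_\ell$, where $\ell$ is its line in direction $i$ and $\bar a_\ell\ne0$ is a fixed vector.
3. The forms $\pm z_\ell z_{\ell'}$ are available whenever $\ell$ and $\ell'$, possibly equal, pass through a common treated tile.

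At the next tile we have $g=0$. Start with the design $h^T$ on this tile. For each $i$ with $\iota_i>1$, add the form $-|a_i|^2$, which is available by properties 2 and 3. For each $i$ with $\iota_i=1$, add the source with the thickness $t_i$ given by (6). By (3) and (4), the sum on the current subspace is

$$\sum_{i:\,\iota_i=1}\left(|a_i|^2+t_iS_i(a_i)+P_i(w_i-H_ia_i)\right)+\sum_i|a_i'-a_i|^2+|g'|^2+P(w-Hy).$$

Here $w_i$ denotes the nonterminal displacements of the source, and $P_i\succ0$.

This form is positive semidefinite, and we pass to its kernel. There the earlier coordinates remain free, each new $a_i$ ranges over the nonzero kernel of (6), $a_i'=a_i$ and $g'=0$. All other new displacements are determined.

The design just used is positive on the tile, and its form vanishes on this kernel. By Lemma 4(i) and Proposition 1(b), the restriction of every form in $y$ is now available. With a positive semidefinite one, restrict each new $a_i$ to a one-dimensional space. The coordinates of the lines through the tile are linear functions of $y$, so their products are available with both signs. This restores the three properties. After the last tile they say that $E$ realizes $G_k$. ∎

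**Theorem 1** Under Assumption 1 there are $c,\lambda_0>0$, depending only on the element, such that for all $m\ge1$ and $0<\lambda<\lambda_0$,
$$c\,m^{D-1}\le\operatorname{sxdeg}\Omega\le D(m+3)^{D-1}.$$

*Proof* With lexicographic numbering, $A(h)$ has at most $b$ nonzero diagonals on each side of the main one, where $b+1\le D(m+3)^{D-1}$. A band pattern is chordal, so Lemma 3 gives the upper bound. For the lower bound, decreasing $c$ lets us assume $m\ge2N$. Then $k\ge m/(3N)$.

Let $D=2$. The graph $G_k$ is complete bipartite with $k$ vertices on each side. Contracting a perfect matching gives the complete graph on $k$ vertices. By Lemma 5, all forms are available on a reachable subspace of dimension $k$. Lemmas 2 and 4(iii) give $\operatorname{sxdeg}\Omega\ge k$.

Let $D=3$. For each $(\alpha,\beta)\in\{1,\dots,k\}^2$, contract the three lines
$$(\alpha,\beta,*),\qquad(*,\beta,\alpha),\qquad(\alpha,*,\beta)$$
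to one vertex. These triples are disjoint. The second line meets every $(\alpha',\beta,*)$ and the third meets every $(\alpha,\beta',*)$. Hence $E$ realizes the *rook's graph*, in which two positions of a $k\times k$ array are adjacent when they share a row or a column.

Write $z_{\alpha\beta}$ for the coordinates. Every form in a single row or a single column is available. Put $r=\lceil k/2\rceil$. By a sum of squares of such linear functions, require each row and each column to consist of the values at $1,\dots,k$ of a polynomial of degree less than $r$. The resulting reachable subspace is
$$W=\{(F(\alpha,\beta))_{\alpha,\beta}:\ F\text{ has degree less than }r\text{ in each variable}\}.$$

The substitution $f(t)=F(t,t^r)$ identifies $W$ with the univariate polynomials of degree less than $r^2$. The polynomial $F^2$ has degree at most $2r-2<k$ in each variable. By interpolation, its coefficients are linear combinations of the values $z_{\alpha\beta}^2$, and so are those of $f^2$.

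Consequently every Hankel form of order $r^2$ is available on $W$. One of them, $\int_0^1f^2$, is positive definite. Lemmas 2 and 4(iii) give $\operatorname{sxdeg}\Omega\ge r^2\ge k^2/4$. ∎

## 5 Multiple frequencies with positive thicknesses

A design $h\in\Omega$ with $h>0$ is *nondegenerate* if the forms $A_e$, restricted to $\ker A(h)$, span all forms on that kernel. This is the usual transversality condition [18]. If the kernel has dimension $\kappa$, it forces $\kappa(\kappa+1)/2\le n$. The next theorem attains this order.

**Theorem 2** Under Assumption 1 there are $c,\lambda_0,m_0>0$, depending only on the element, with the following property. For $m\ge m_0$ and $0<\lambda<\lambda_0$, there is a nondegenerate design $h^*>0$ for which $\lambda$ is the smallest generalized eigenvalue of $(K(h^*),M(h^*))$ and has multiplicity $\kappa\ge c\sqrt n$.

*Proof* We first realize a complete graph on $\kappa\ge c\sqrt n$ vertices. For $D=2$ this was done above.

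For $D=3$ we use a clique minor of the rook's graph; see [19] for such minors. Let $p=\lfloor\sqrt{k/2}\rfloor$ and let $\alpha,\beta,\gamma$ range over $\{1,\dots,p\}$. Label $p^2$ rows by $(\alpha,\beta)$, and $2p^2$ columns by $(1,\beta,\gamma)$ and $(2,\alpha,\gamma)$. Assign to $(\alpha,\beta,\gamma)$ the positions in rows $(\alpha,*)$ of column $(1,\beta,\gamma)$ and in rows $(*,\beta)$ of column $(2,\alpha,\gamma)$. These sets are disjoint and connected. Those of $(\alpha,\beta,\gamma)$ and $(\alpha',\beta',\gamma')$ both meet row $(\alpha,\beta')$. So we can take $\kappa=p^3$.

We thus have a reachable $W\subseteq V_E$ of dimension $\kappa$ on which all forms are available. Let $\sigma$ be a linear right inverse of $h\mapsto A(h)|_W$ on $\mathbb R^E$. Since $-\sum_{e\in E}A_e|_W$ is available, there is $\bar h$, positive on $E$ and zero elsewhere, with $A(\bar h)|_W=0$. Scale it so that $\bar h+\sigma(X)>0$ on $E$ for $\|X\|\le1$.

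Write $u=u_W+u_\perp$ in $V_E=W\oplus W^\perp$. For $\eta>0$, apply Lemma 4(ii) to
$$A(\bar h)+\eta|u_W|^2-\eta^{-1}|u_\perp|^2.$$
This gives $h^\eta\ge\bar h$, supported in $E$, with
$$A(h^\eta)=\begin{pmatrix}0&B^T\\B&C\end{pmatrix},\qquad C\succeq\eta^{-1}I,\qquad B^TC^{-1}B\preceq\eta I.$$

Let $B_X,C_X$ be the corresponding blocks of $A(\sigma(X))$. The Schur complement of $A(h^\eta+\sigma(X))$ on $W$ is
$$\Psi_\eta(X)=X-(B+B_X)^T(C+C_X)^{-1}(B+B_X).$$
On the unit ball, $C^{-1/2}(B+B_X)=O(\sqrt\eta)$ and $C^{-1/2}C_XC^{-1/2}=O(\eta)$. The same estimates hold for their derivatives in $X$. Hence $C+C_X\succ0$ for small $\eta$, and $\Psi_\eta$ tends to the identity in $C^1$. By Lemma 7, fix $\eta$ so that $\Psi_\eta$ has a zero in the open unit ball with invertible derivative.

It remains to fill the other cells. In the full mesh the subspace $\{0\}$ is reachable: clamp the cells one at a time, starting from the clamped face, using the choice of $\lambda_0$. Lemma 4(ii) with $G=A(\mathbf1)$ gives $h^\circ>0$ with $A(h^\circ)\succ0$.

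Consider $h^*=h^\eta+\sigma(X)+\tau h^\circ$ with $\tau>0$. Eliminating the nodes outside $E$ leaves $A(h^\eta+\sigma(X))+\tau G^\circ$, where $G^\circ$ is a fixed form on $V_E$. By the implicit function theorem, the zero of the Schur complement on $W$ persists for small $\tau$, with invertible derivative.

At this zero, $h^*>0$, the eliminated block is positive definite and the Schur complement vanishes. So $A(h^*)\succeq0$, and its kernel $U$ is a graph over $W$, of dimension $\kappa$. The derivative of the Schur complement in a direction $Y$ is $A(\sigma(Y))|_U$. Its invertibility proves nondegeneracy. ∎

**Corollary 1** Under the hypotheses of Theorem 2, let $0<h^-<h^+$ with $h^+/h^-$ sufficiently large, depending on the element, $m$ and $\lambda$. Then
$$\operatorname{sxdeg}\left(\Omega\cap[h^-,h^+]^n\right)\ge c\sqrt n.$$
For $D=2$ this order is sharp.

*Proof* Scale $h^*$ into the interior of the box. The forms $A(h)|_U$ of feasible designs are positive semidefinite. Given $X\succ0$ on $U$, choose $d$ with $A(d)|_U=X$. By Finsler's lemma, $h^*+td$ is feasible for small $t>0$, and its form on $U$ is $tX$. The closed conic hull of these forms is therefore the whole semidefinite cone of order $\kappa$. Lemmas 1 and 2 give the bound. Sharpness follows from Theorem 1. ∎

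## 6 Applications in structural optimization

### 6.1 The cost of factorization

We count operations as usual in sparse elimination, treating every structurally nonzero entry as nonzero.

**Corollary 2** Under the hypotheses of Theorem 1, take any representation of $\Omega$ and any ordering of its rows. Its symbolic Cholesky factor contains a dense triangular submatrix of order $d\ge c\,m^{D-1}$. In particular, its bandwidth is at least $d-1$, and the factorization needs at least $(d^3-d)/6$ multiplications.

*Proof* The filled graph is chordal. By Lemma 3 and Theorem 1 it has a clique with $d\ge c\,m^{D-1}$ vertices. Eliminating the $j$-th of them costs at least $(d-j)(d-j+1)/2$ multiplications. Sum over $j$. ∎

The banded factorization in [1] costs about $\frac12b(b+3)q$ operations, where $q$ is the order of $A$. Nested dissection reduces this cost [11]. Corollary 2 shows that no representation reduces its order further.

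| | Plane | Space |
|---|---|---|
| Smallest block order | $n^{1/2}$ | $n^{2/3}$ |
| Banded Cholesky cost for (1) | $n^2$ | $n^{7/3}$ |
| Nested dissection cost for (1) | $n^{3/2}$ | $n^2$ |
| Least Cholesky cost over all representations | $n^{3/2}$ | $n^2$ |

### 6.2 Plates and trusses

The lower bound of Theorem 1 holds for any larger mesh containing our block of $m^D$ cells with the same clamped nodes in that block. It suffices to set the other thicknesses to zero. This covers uniform square meshes of the L-shaped plate in [1].

It also holds for the truss formed by all edges and face diagonals of the cells, with one nonnegative area per bar. This is the bracing pattern of the ten-bar and 72-bar examples in [1]. One braced cell satisfies Assumption 1. Give each bar the sum of the variables $h_e$ of the cells containing it. Then $\Omega$ is the intersection of the nonnegative orthant with a linear preimage of the truss's frequency cone, so the latter needs blocks at least as large.

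Theorem 2 also bears on the regularity assumption of [1]. That assumption requires $Z\mapsto(\langle A_e,Z\rangle)_e$ to be injective on all square matrices with $ZA(h)=0$. If $u,v$ are independent fundamental modes, $Z=uv^T-vu^T$ violates it. An extension of that theory to all nondegenerate designs of these meshes must therefore handle multiplicities of order $\sqrt n$.

## 7 Conclusions

For fine uniform elastic meshes, the bandwidth is an intrinsic measure of the frequency constraint. Up to a constant, it is the smallest block order of any exact semidefinite formulation, both in the plane and in space.

The results concern linear matrix inequalities and the frequency constraint alone. They do not exclude approximate or nonconvex reformulations, or methods that avoid factorization. The constants are not explicit, and we make no claim for thickness ratios bounded independently of the mesh.

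## References

1. J.R. Roche, J. Herskovits, E. Bazán, A. Zúñiga, A feasible direction algorithm for general nonlinear semidefinite programming. Struct. Multidiscip. Optim. 55 (2017).
2. M. Ohsaki, K. Fujisawa, N. Katoh, Y. Kanno, Semi-definite programming for topology optimization of trusses under multiple eigenvalue constraints. Comput. Methods Appl. Mech. Engrg. 180 (1999).
3. W. Achtziger, M. Kočvara, Structural topology optimization with eigenvalues. SIAM J. Optim. 18 (2008).
4. A. Ben-Tal, A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM (2001).
5. E. Boman, D. Chen, O. Parekh, S. Toledo, On factor width and symmetric H-matrices. Linear Algebra Appl. 405 (2005).
6. J. Agler, J.W. Helton, S. McCullough, L. Rodman, Positive semidefinite matrices with a given sparsity pattern. Linear Algebra Appl. 107 (1988).
7. Y. Zheng, G. Fantuzzi, A. Papachristodoulou, Chordal and factor-width decompositions for scalable semidefinite and polynomial optimization. Annu. Rev. Control 52 (2021).
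8. H. Fawzi, On representing the positive semidefinite cone using the second-order cone. Math. Program. 175 (2019).
9. G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. 3 (2019).
10. A.J. Hoffman, M.S. Martin, D.J. Rose, Complexity bounds for regular finite difference and finite element grids. SIAM J. Numer. Anal. 10 (1973).
11. R.J. Lipton, D.J. Rose, R.E. Tarjan, Generalized nested dissection. SIAM J. Numer. Anal. 16 (1979).
12. M. Camar-Eddine, P. Seppecher, Determination of the closure of the set of elasticity functionals. Arch. Ration. Mech. Anal. 170 (2003).
13. F. Guevara Vasquez, G.W. Milton, D. Onofrei, Complete characterization and synthesis of the response function of elastodynamic networks. J. Elasticity 102 (2011).
14. Y. Colin de Verdière, Multiplicities of eigenvalues and tree-width of graphs. J. Combin. Theory Ser. B 74 (1998).
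15. A.P. Seyranian, E. Lund, N. Olhoff, Multiple eigenvalues in structural optimization problems. Struct. Optim. 8 (1994).
16. C. Scheiderer, Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. 5 (2021).
17. R.T. Rockafellar, *Convex Analysis*. Princeton University Press (1970).
18. A. Shapiro, First and second order analysis of nonlinear semidefinite programs. Math. Program. 77 (1997).
19. D.R. Wood, Clique minors in Cartesian products of graphs. New York J. Math. 17 (2011).
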